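\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqs}{\mathbb{F}_{q^s}}
\newcommand{\RPIR}{R_{\mathsf{PIR}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\title{On the Capacity of Private Information Retrieval over Linear Networks with Uplink and Downlink Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One-round private information retrieval (PIR) over a linear network is studied. The files are encoded with an $[n,k]$ code, each of $l$ servers holds $\rho=n/l$ columns, and any $t$ servers may collude. For Gabidulin storage codes with suitable evaluation points, which exist over an extension of $\Fq$ whenever $q^\rho>l$, schemes are given that exceed the rate of Tajeddine, Wachter-Zeh and Hollanti whenever that rate is positive and $\rho,k\ge2$. If $\rho$ divides $k$, the rate is $(n-k-(t-1)\rho-\lambda(\sigma)-2\epsilon-\tau)/n$ against $\sigma$ uplink errors or erasures, $\epsilon$ downlink errors and $\tau$ downlink erasures. Here $\lambda(\sigma)=\sigma$ for $\sigma\ge\rho$, and $\lambda(\sigma)=\rho-\rho/\lfloor\rho/(\rho-\sigma)\rfloor$ otherwise. Provided that it is at least $1/l$, this rate is shown to be optimal among all zero-error schemes on MDS storage, linear or not, as the number of files grows. When errors and erasures may be placed freely on either link, the schemes are asymptotically optimal for every $k$ and every $t\ge2$, over all linear storage codes.
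\end{abstract}

\section{Introduction}

A request sent to a storage provider discloses what the user is interested in. Private information retrieval (PIR), introduced in \cite{chor}, prevents this by spreading the request over several servers. For large files, a scheme is judged by its rate, which is the size of the file divided by the size of the download.

The largest possible rate was found for replicated data with colluding servers in \cite{sjt}, for maximum distance separable (MDS) coded data without collusion in \cite{buc}, and for replicated data with Byzantine servers in \cite{bub}. Coding and collusion were combined in the star product scheme of \cite{fghk}, which was extended to Byzantine and unresponsive servers in \cite{tgkfh}. The capacity conjectured in \cite{fghk} was disproved for two files in \cite{sjc}, and converses for restricted classes of linear schemes were given in \cite{hfl,sz}. Noisy responses were treated in \cite{bun}. These works assume that the queries arrive intact.

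In random linear network coding \cite{kk,skk}, relays forward unknown linear combinations of their packets, and packets may be lost or forged on the way. Tajeddine, Wachter-Zeh and Hollanti \cite{twh} introduced PIR over such networks, with errors on the uplink as well as on the downlink. They store an $[n,k]$ Gabidulin code on $l$ servers, with $\rho=n/l$ columns per server. For $t$ colluding servers, and a total of $\epsilon_0$ errors and $\tau_0$ erasures on the two links, they state the rate
\begin{equation}\label{eq:old}
\frac{n-k-t\rho+1-2\epsilon_0-\tau_0}{n}.
\end{equation}
Mart\'inez-Pe\~nas \cite{mp} reduced the field size by using linearized Reed--Solomon codes, without increasing the rate. We know of no higher rate for general parameters. For error-free links and $t=1$, gains from the grouping of columns into servers appear in \cite{patterns}.

The rate \eqref{eq:old} protects against any $t\rho$ columns, although only whole servers collude. It also charges two packets for a corrupted query, the same as for a corrupted response. The present work reduces both costs.

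\emph{Contributions:} Our schemes use Gabidulin codes with particular evaluation points, available when $q^\rho>l$, and they also run on the storage of \cite{mp}. Our upper bounds concern one-round, zero-error schemes, which need not be linear, as the number of files grows.
\begin{itemize}
\item We give a scheme whose rate exceeds \eqref{eq:old} whenever \eqref{eq:old} is positive and $\rho,k\ge2$. An uplink error costs it one packet instead of two (Theorems~\ref{th:free} and~\ref{th:echo}).
\item A second scheme lowers the cost of $\sigma$ uplink errors or erasures to
\begin{equation}\label{eq:lambda}
\lambda(\sigma)=\begin{cases}\rho-\dfrac{\rho}{\lfloor\rho/(\rho-\sigma)\rfloor},&\sigma<\rho,\\[1.5ex] \sigma,&\sigma\ge\rho,\end{cases}
\end{equation}
which is zero for $\sigma<\rho/2$ (Theorem~\ref{th:vote}). If $\rho\mid k$ and the downlink has $\epsilon$ errors and $\tau$ erasures, the rate is
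\begin{equation}\label{eq:main}
\frac{n-k-(t-1)\rho-\lambda(\sigma)-2\epsilon-\tau}{n}.
\end{equation}
\item Our main converse shows that, if $\rho\mid k$ and \eqref{eq:main} is at least $1/l$, no scheme on MDS storage does better (Theorem~\ref{th:up}). In this range, \eqref{eq:lambda} is the exact cost of uplink errors.
\item For the error model of \cite{twh} and $t\ge2$, the first scheme is optimal for every $k$, over all linear storage codes (Theorem~\ref{th:down}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
We write $[a]=\{1,\dots,a\}$, and $\langle A\rangle$ for the row space of a matrix $A$. Ranks and dimensions are over $\Fq$, and entropies are to base $q$. The main symbols are listed below.
\begin{center}
\begin{tabular}{|c|l|}\hline
$m$, $L$ & Number of files, and size of a file in $\Fq$-symbols\\\hline
$l$, $t$ & Number of servers, and of colluding servers ($t\ge1$)\\\hline
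$n$, $k$, $\rho=n/l$ & Length and dimension of the storage code, columns per server\\\hline
$\kappa$, $r$, $\eta$ & $k=\kappa\rho+r$ with $1\le r\le\rho$, and $\eta=(\kappa+1)r/k$\\\hline
$f$ & Index of the requested file\\\hline
$Q_j$, $R_j$ & Query to, and response of, server $j$\\\hline
$\sigma$ & Number of uplink faults (errors plus erasures)\\\hline
$\epsilon$, $\tau$ & Number of downlink errors, and of downlink erasures\\\hline
\end{tabular}
\end{center}
Note that $0<\eta\le1$, with $\eta=1$ exactly when $\kappa=0$ or $r=\rho$. For a real number $\Delta\ge0$, put
\[
M=n-\Delta-(\kappa+t-1)\rho,\qquad c=\lfloor M/\rho\rfloor .
\]
Define $C(\Delta)=0$ if $M\le\rho$, and otherwise
\begin{equation}\label{eq:C}
C(\Delta)=\frac cn\,\min\left\{\frac{M}{c+\eta},\ \frac{M-\rho}{c-1+\eta}\right\}.
\end{equation}

\begin{proposition}\label{prop:cmp}
If $M>\rho$, then $nC(\Delta)\ge M-\rho=n-k-t\rho+r-\Delta$, with equality exactly when $\eta=1$. In particular, if $\rho,k\ge2$ and \eqref{eq:old} is positive, then $C(2\epsilon_0+\tau_0)$ exceeds \eqref{eq:old}.
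\end{proposition}
\begin{proof}
Since $M<(c+1)\rho$, we have $cM/(c+\eta)\ge cM/(c+1)>M-\rho$. Also $c/(c-1+\eta)\ge1$, with equality exactly when $\eta=1$. Finally, $\rho,k\ge2$ implies that $r\ge2$ or $\eta<1$.
\end{proof}

\subsection{Gabidulin Codes and Their Splitting}
The Gabidulin code $\mathcal G(n,d)$ over $\Fqs$ consists of the evaluations of the polynomials $F(z)=\sum_{h<d}F_hz^{q^h}$ at $n$ points that are linearly independent over $\Fq$. Its minimum rank distance is $n-d+1$ \cite{gab}, so it is also MDS.

We take the points from eigenspaces of a power of the Frobenius map, much as for Gabidulin codes over Kummer extensions \cite{alr}. Assume that
\[
\rho\mid s\qquad\text{and}\qquad\gcd(s/\rho,\,q^\rho-1)\ge l .
\]
Such an $s$ exists whenever $q^\rho>l$, and $s=n$ will do if $l\mid q^\rho-1$. Choose distinct $x_1,\dots,x_l\in\F_{q^\rho}$ with $x_j^{s/\rho}=1$, and let
\[
\mathcal E_j=\{\alpha\in\Fqs:\alpha^{q^\rho}=x_j\alpha\}.
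\]
By Hilbert's Theorem~90, $\mathcal E_j\ne0$. It is an $\F_{q^\rho}$-subspace with at most $q^\rho$ elements, so it has an $\Fq$-basis $\alpha_{j,1},\dots,\alpha_{j,\rho}$. Eigenspaces for distinct eigenvalues are independent, and hence so are the $n$ points $\alpha_{j,i}$. We call a Gabidulin code on these points \emph{split}, and assign the points of $\mathcal E_j$ to server $j$.

\begin{lemma}\label{lem:split}
Let $d=u\rho+v$ with $0\le v\le\rho$. There is an $\Fq$-linear bijection between the polynomials $F(z)=\sum_{h<d}F_hz^{q^h}$ and the tuples $(P_0,\dots,P_{\rho-1})$ of ordinary polynomials over $\Fqs$ with $\deg P_a\le u$ for $a<v$ and $\deg P_a<u$ for $a\ge v$. For each $j$, the vectors $(F(\alpha_{j,i}))_i$ and $(P_a(x_j))_a$ are related by an invertible $\Fq$-linear map.
\end{lemma}
\begin{proof}
Put $P_a(x)=\sum_{b:\,a+b\rho<d}F_{a+b\rho}^{q^{-a}}\,x^b$. For $\alpha\in\mathcal E_j$ we have $\alpha^{q^{b\rho}}=x_j^b\alpha$, and so $F(\alpha)=\sum_{a<\rho}P_a(x_j)^{q^a}\alpha^{q^a}$. The Moore matrix $(\alpha_{j,i}^{q^a})_{i,a}$ is invertible.
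\end{proof}

A codeword of the split code $\mathcal G(n,k)$ therefore amounts to $r$ \emph{heavy} polynomials, with $\kappa+1$ coefficients each, and $\rho-r$ \emph{light} polynomials, with $\kappa$ coefficients each. Server $j$ knows their values at $x_j$.

\begin{remark}
In \cite{mp}, server $j$ holds the map $z\mapsto\sum_{h<k}F_h\,a_j^{(q^h-1)/(q-1)}z^{q^h}$ on $\F_{q^\rho}$, where the $a_j$ have distinct norms $x_j\in\Fq^*$. Collecting the terms by $h \bmod\rho$ again gives the values at $x_j$ of $r$ heavy and $\rho-r$ light polynomials, now over $\F_{q^\rho}$. Thus $q-1$ such codewords amount to one split codeword with $s=\rho(q-1)$, and our schemes apply to that storage without re-encoding.
\end{remark}

\subsection{System Model}
The files $X^1,\dots,X^m$ are independent and uniform. Each consists of the same number of stripes in $\Fqs^k$, and this number may be taken large. Every stripe is encoded with one linear $[n,k]$ code, and server $j$ stores the $j$th block $Y_j$ of $\rho$ columns.

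The user sends the $\rho$ rows of a matrix $Q_j\in\Fq^{\rho\times w'}$ to server $j$, which receives
\[
\hat Q_j=A_jQ_j+Z_j,\qquad A_j\in\Fq^{\rho\times\rho}.
\]
This link has $\sigma_j=(\rho-\rk A_j)+\rk Z_j$ \emph{faults}. The server returns $R_j\in\Fq^{\rho\times w}$. If $R$ is the stack of all the $R_j$, the user receives
\[
\hat R=A'R+Z',\qquad A'\in\Fq^{n\times n}.
\]
The downlink has $\rk Z'$ errors and $n-\rk A'$ erasures. Neither the user nor the servers know the transfer or error matrices. In \cite{twh} the matrix $A'$ is block diagonal. Our schemes do not need this, and our upper bounds hold with it, since they only overwrite or delete single packets.

A \emph{$(\sigma,\epsilon,\tau)$-network} may produce any matrices with $\sum_j\sigma_j\le\sigma$, at most $\epsilon$ downlink errors and at most $\tau$ downlink erasures. In the \emph{pooled} model of \cite{twh}, there are at most $\epsilon_0$ errors and $\tau_0$ erasures on the two links together.

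\subsection{PIR Scheme and PIR Rate}
The user draws $Q=(Q_1,\dots,Q_l)$ from a distribution that depends on $f$ but not on the files. Each $R_j$ is an arbitrary function of $\hat Q_j$ and $Y_j$. The scheme is \emph{private} if the joint distribution of any $t$ of the $Q_j$ does not depend on $f$. The queries received by those servers are then private too, unless the faults themselves carry information about $f$. The scheme is \emph{zero-error} if the user recovers $X^f$ under every allowed behaviour of the network.

\begin{definition}[PIR rate]
The rate is $\RPIR=L/(nw)$. A number is \emph{achievable} if, for every $m$, private zero-error schemes have rates arbitrarily close to it. The \emph{asymptotic capacity} is the limit, as $m\to\infty$, of the supremum of the rates of such schemes.
\end{definition}

As in \cite{twh}, the upload is not counted.

\subsection{The Star Product}
We multiply the ordinary polynomials of Lemma~\ref{lem:split}. The composition of linearized polynomials used in \cite{twh} is avoided, because for general evaluation points its value is not determined by what one server holds. The next lemma is the star product scheme of \cite{fghk,tgkfh}, with the requested symbols placed at poles as in cross-subspace alignment \cite{jj}.

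\begin{lemma}\label{lem:slot}
Let $P_\iota$, $\iota\in I$, be polynomials of degree less than $h$, where $h\ge1$, and let $e=d-h-t+1\ge0$. Take $\iota_1,\dots,\iota_e\in I$ and distinct $y_1,\dots,y_e\in\Fqs\setminus\{x_1,\dots,x_l\}$. Let the $U_\iota$ be independent uniform polynomials of degree less than $t$, and put
\[
\Pi(x)=\prod_{b=1}^e(x-y_b),\qquad
D_\iota=\Pi\cdot\Big(U_\iota+\sum_{b:\,\iota_b=\iota}\frac1{x-y_b}\Big),\qquad
S=\sum_{\iota\in I}D_\iota P_\iota .
\]
Then $\deg S<d$, and $S$ determines the $e$ values $P_{\iota_b}(y_b)$. The values $D_\iota(x_j)$ at any $t$ servers are independent and uniform.
\end{lemma}
\begin{proof}
We have $\deg S\le(e+t-1)+(h-1)=d-1$ and $S(y_b)=\Pi'(y_b)P_{\iota_b}(y_b)$, where $\Pi'(y_b)\ne0$. Any $t$ values of $U_\iota$ are independent and uniform, and $\Pi(x_j)\ne0$.
\end{proof}

One use of the lemma is called a \emph{slot}, and $e$ is its \emph{yield}.

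\section{PIR over an Error-Free Network}\label{sec:free}

The storage code is a split $\mathcal G(n,k)$. The scheme has an integer parameter $\Delta\ge0$ with $M>\rho$, which is the redundancy reserved for the next section. Write $n-\Delta=u\rho+v$ with $0\le v<\rho$. Then $c=u-\kappa-t+1\ge1$ and $M=c\rho+v$.

\textbf{Query:} A \emph{frame} consists of $v$ long slots, with $d=u+1$, and $\rho-v$ short slots, with $d=u$. A slot acts either on the heavy polynomials of all the files or on the light ones. A short slot yields $c-1$ heavy values or $c$ light values, and a long slot yields one more.

Put $\Lambda=nC(\Delta)$ and $g=M-\Lambda$. By \eqref{eq:C} and Proposition~\ref{prop:cmp}, $0<g\le\rho$. The two terms of \eqref{eq:C} give $\eta\Lambda\le cg$ and $\eta\Lambda\le(c-1)g+v$, and one of these is an equality. Hence
\begin{equation}\label{eq:bal}
\eta\Lambda=(c-1)g+\min\{g,v\}.
\end{equation}
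Choose $J\ge1$ such that $gJ$ and $\beta=\Lambda J/k$ are integers. A \emph{batch}, consisting of $\beta$ stripes of every file, is served by $J$ frames. We declare $gJ$ of their slots heavy, using long slots first, and the others light. (If $\eta=1$, then $g=\rho$ and no slot is light.) By \eqref{eq:bal}, the heavy slots yield $\eta\Lambda J=\beta r(\kappa+1)$ values. All slots together yield $(M-g)J=\beta k$ values, so the light slots yield $\beta(\rho-r)\kappa$. These are exactly the numbers of heavy and light coefficients of $X^f$ in a batch.

Fix $l$ points of $\Fqs$ other than the $x_j$, which is possible as $q^s\ge2^l\ge2l$. For each of the two types, list the polynomials of $X^f$ in the batch, repeating each one consecutively as often as it has coefficients. Attach the $l$ points cyclically to the entries of the list, and hand the entries to the slots in order. A polynomial or a slot occupies at most $l$ consecutive entries, so its points are distinct. Apply Lemma~\ref{lem:slot} to each slot with fresh randomness.

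By Lemma~\ref{lem:split}, the $\rho$ polynomials $S$ of a frame define a codeword of the split code $\mathcal G(n,n-\Delta)$. The symbols at $\alpha_{j,i}$ of the $J$ codewords are an $\Fq$-linear function of the part of the batch stored on server $j$. This function depends only on the values $D_\iota(x_j)$. Row $i$ of $Q_j$ consists of the $i$th unit vector of $\Fq^\rho$, followed by the entries of the matrix of this function.

\textbf{Server response:} Server $j$ reads every row of $\hat Q_j$, corrupted or not, as a linear function, and applies it to every batch. The result is linear in the row, so it equals $\hat Q_j\Gamma_j$ for a matrix $\Gamma_j$ that depends only on $Y_j$. The server also \emph{echoes} what it received:
\[
R_j=(\,0\ \cdots\ \hat Q_j\ \cdots\ 0\mid\hat Q_j\Gamma_j\,),
\]
where $\hat Q_j$ fills the $j$th of $l$ header blocks.

\textbf{Information retrieval:} Put $G=\diag(Q_1,\dots,Q_l)$, which has rank $n$. Define $A$ and $Z$ in the same way from the $A_j$ and $Z_j$, and let $\Gamma$ be the stack of the $\Gamma_j$. The user receives
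\begin{equation}\label{eq:rec}
\hat R=A'(AG+Z)\,(I\mid\Gamma)+Z'.
\end{equation}
The matrix $G\Gamma$ consists of the codewords of all frames of all batches, written side by side as $n\times s$ matrices. From it, the user obtains every polynomial $S$, and then $X^f$ by interpolation.

\begin{example}
Take $n=8$, $k=3$, $l=4$ and $t=2$, for which the rate in \cite[Example~3]{twh} is $1/4$. A split code exists over $\F_{3^8}$. Each stripe is one heavy polynomial with two coefficients and one light constant. For $\Delta=0$, we use $\beta=4$ stripes and $J=5$ frames. Eight heavy slots yield one value each, and two light slots yield two each. The rate is $12/40=3/10$.
\end{example}

\begin{theorem}\label{th:free}
For split Gabidulin storage and an integer $\Delta\ge0$ with $C(\Delta)>0$, the above scheme is private, and its rate tends to $C(\Delta)$ as the file size grows. If there are no errors and $A$, $A'$ are invertible, the user recovers $X^f$. In particular, if $A$ and $A'$ are block diagonal with independent uniform blocks, the failure probability is at most $1-\prod_{i=1}^{\rho}(1-q^{-i})^{2l}$.
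\end{theorem}
\begin{proof}
\emph{Decodability.} The header $A'AG$ determines $A'A$, and inverting this matrix gives $G\Gamma$. Each of the $2l$ uniform blocks is invertible with probability $\prod_{i=1}^\rho(1-q^{-i})$. With $\theta$ batches, $L=\theta\beta ks$ and $w=lw'+\theta Js$, where $w'$ does not depend on $\theta$. So $\RPIR\to\beta k/(nJ)=C(\Delta)$.

\emph{Privacy.} The query $Q_j$ is a fixed function of the values $D_\iota(x_j)$. By Lemma~\ref{lem:slot}, these are independent and uniform at any $t$ servers, whatever $f$ is.
\end{proof}

\section{PIR over a Network with Errors}

\subsection{Errors on both links}
A server that receives a wrong query still answers that query correctly, and the echo shows the user which query it was. She can therefore discard such answers, even after the network has mixed them with the others.

We use the subspace distance $d_S(\mathcal U,\mathcal V)=\dim\mathcal U+\dim\mathcal V-2\dim(\mathcal U\cap\mathcal V)$. It is a metric \cite{kk}, and $d_S(\langle I\mid B\rangle,\langle I\mid B'\rangle)=2\rk(B-B')$ \cite{skk}.

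\begin{theorem}\label{th:echo}
The scheme of Section~\ref{sec:free} has a decoder that recovers $X^f$ whenever the numbers of uplink faults, downlink errors and downlink erasures satisfy $\sigma+2\epsilon+\tau\le\Delta$. In particular, for split Gabidulin storage, $C(2\epsilon_0+\tau_0)$ is achievable in the pooled model if it is positive.
\end{theorem}
\begin{proof}
\emph{Decodability.} The user computes the space $\mathcal U$ of those vectors in $\langle\hat R\rangle$ whose header lies in $\langle G\rangle$. Let $\mathcal V=\langle G\mid G\Gamma\rangle$ and $\mathcal W=\langle I\mid\Gamma\rangle$.

The vectors $y\in\Fq^n$ with $yA'Z=0$ and $yZ'=0$ form a space of dimension at least $n-\rk Z-\epsilon$. For these, \eqref{eq:rec} gives $y\hat R=yA'A(G\mid G\Gamma)\in\mathcal U\cap\mathcal V$. The kernel of $A'A$ has dimension at most $\tau+n-\rk A$, so
\[
\dim(\mathcal U\cap\mathcal V)\ge n-\sigma-\epsilon-\tau .
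\]
Next, $y\hat R\in\mathcal W$ whenever $yZ'=0$. Hence $\mathcal U\cap\mathcal W$ has codimension at most $\epsilon$ in $\mathcal U$. A vector of $\mathcal W$ with header in $\langle G\rangle$ lies in $\mathcal V$, so $\mathcal U\cap\mathcal W=\mathcal U\cap\mathcal V$. Together these facts give $d_S(\mathcal U,\mathcal V)\le\sigma+2\epsilon+\tau\le\Delta$.

Two different matrices made of codewords of $\mathcal G(n,n-\Delta)$ differ by rank at least $\Delta+1$. Replacing each header $yG$ by $y$, we see that the corresponding spaces are at distance at least $2\Delta+2$. Thus $\mathcal V$ is the only such space within distance $\Delta$ of $\mathcal U$, and the user obtains $G\Gamma$. In the pooled model, $\sigma+2\epsilon+\tau\le2\epsilon_0+\tau_0$.

\emph{Privacy.} The queries are those of Theorem~\ref{th:free}.
\end{proof}

\begin{example}
Let $l=5$, $\rho=8$, $k=9$, $t=2$, $\epsilon_0=6$ and $\tau_0=0$. Then \eqref{eq:old} equals $1/10$, while $C(12)=27/110$. Retrieving the heavy and the light parts in separate frames would give only $27/130$, so it matters that one rank-metric code protects both.
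\end{example}

\subsection{Fewer than $\rho$ uplink errors}\label{sec:vote}
If $\sigma<\rho$, no query can be destroyed completely. A server can then list the possible queries and divide its response among them. Put
\[
\mu=\lfloor\rho/(\rho-\sigma)\rfloor,\qquad \Delta=\lambda(\sigma)+2\epsilon+\tau,
\]
so that $\mu\Delta=(\mu-1)\rho+2\mu\epsilon+\mu\tau$ is an integer.

We simulate the scheme of Section~\ref{sec:free} in a \emph{virtual} system. It has the parameters $\mu n,\mu k,\mu\rho,\mu s,\mu\Delta$, and the same $l$, $t$ and $x_j$. A polynomial over $\F_{q^{\mu s}}$ is a $\mu$-tuple of polynomials over $\Fqs$. By Lemma~\ref{lem:split}, each server can therefore regard $\mu^2$ stored stripes as one virtual stripe. The numbers $\kappa$, $\eta$, $c$ and the value of \eqref{eq:C} are unchanged.

\textbf{Query:} Let $Q_j^*$ be the virtual query, which has $\mu\rho$ rows. Identify the matrices of this size with the elements $\xi$ of an extension field of $\Fq$. Let $\chi(\xi)=(1,\xi,\dots,\xi^\rho)$, written as a row over $\Fq$. The user sends $Q_j=I_\rho\otimes\chi(Q_j^*)$.

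\textbf{Server response:} The server gives each candidate $\xi$ the weight
\[
a(\xi)=\dim\big(\langle\hat Q_j\rangle\cap\langle I_\rho\otimes\chi(\xi)\rangle\big).
\]
A candidate of weight $a\ge1$ receives $\lceil(\mu+1)a/\rho\rceil-1$ \emph{shares}. This is apportionment by the Droop quota, and is close to the dual feasible functions used for bin packing in \cite{fs}. From a candidate with $b$ shares, the server takes the first $b\rho$ rows. It stacks all these rows, pads them with zeros to $\mu\rho$ rows, and answers the result as a virtual query. The virtual response packets are concatenated $\mu$ at a time into $\rho$ packets.

\textbf{Information retrieval:} The user cuts every received packet into $\mu$ pieces and applies the decoder of Theorem~\ref{th:echo}.

\begin{example}\label{ex:vote}
Let $l=5$, $\rho=8$, $k=16$ and $t=2$, with a perfect downlink. For three uplink errors, \eqref{eq:old} is $3/40$ and \eqref{eq:main} is $16/40$. For five, \eqref{eq:old} is negative and Theorem~\ref{th:echo} gives $11/40$. Here $\mu=2$: weights $3$ to $5$ earn one share, and weights $6$ to $8$ earn two. However the five errors are placed, the true queries lose at most one share in total, and the rate is $12/40$.
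\end{example}

\begin{theorem}\label{th:vote}
For split Gabidulin storage on a $(\sigma,\epsilon,\tau)$-network, the rate $C(\lambda(\sigma)+2\epsilon+\tau)$ is achievable if it is positive. For $\rho\mid k$, it then equals \eqref{eq:main}.
\end{theorem}
\begin{proof}
The second claim follows from Proposition~\ref{prop:cmp}. For $\sigma\ge\rho$, the first is Theorem~\ref{th:echo}, so let $\sigma<\rho$.

\emph{Decodability.} By the Vandermonde determinant, any $\rho+1$ distinct vectors $\chi(\xi)$ are linearly independent. The corresponding spaces $\langle I_\rho\otimes\chi(\xi)\rangle$ are then independent too. Since $\rk\hat Q_j\le\rho$, at most $\rho$ candidates have positive weight, and the weights sum to at most $\rho$. A candidate of weight $a$ gets fewer than $(\mu+1)a/\rho$ shares. So at most $\mu$ shares are given out, and the response is well defined.

The true query has weight at least $\rk A_j-\rk Z_j=\rho-\sigma_j\ge1$. It therefore gets at least $\mu-\lfloor(\mu+1)\sigma_j/\rho\rfloor$ shares. From $(\mu+1)(\rho-\sigma)>\rho$ we obtain $(\mu+1)\sigma/\rho<\mu$, and so
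\[
\sum_j\lfloor(\mu+1)\sigma_j/\rho\rfloor\le\mu-1 .
\]
Up to row permutations, the matrices that the servers answer thus differ from the $Q_j^*$ in at most $(\mu-1)\rho$ rows in total. This bounds the number of virtual uplink faults.

The virtual downlink consists of $\mu$ copies of $A'$, each disturbed by one column block of $Z'$. It has at most $\mu\tau$ erasures and $\mu\epsilon$ errors. Hence Theorem~\ref{th:echo} applies with the parameter $\mu\Delta$. The real and virtual downloads have the same size, so the rate tends to $C(\Delta)$.

\emph{Privacy.} Each $Q_j$ is a fixed function of $Q_j^*$.
\end{proof}

\section{Upper Bounds on the PIR Rate}

Fix a private zero-error scheme on a linear storage code, and let $f$ be uniform on $[m]$. From now on, $R_j$ is the response to the undisturbed query $Q_j$, and $R_S=(R_j)_{j\in S}$. The constants in $O(\cdot)$ depend only on $n$.

\subsection{Two lemmas}
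The first lemma is the usual Singleton argument, cf.\ \cite{bub,hfl}.

\begin{lemma}\label{lem:sing}
On a $(\sigma,\epsilon,\tau)$-network, fix $f$, $Q$ and received queries $\hat Q_j$ that the network can produce. Then any $n-2\epsilon-\tau$ of the response packets determine $X^f$. In particular, $L\le nw$.
\end{lemma}
\begin{proof}
Suppose that two databases give the same values to these packets. Erase $\tau$ of the other packets. Overwrite $\epsilon$ of the remaining packets of the first response with those of the second, and the last $\epsilon$ of the second with those of the first. The user sees the same matrix in both cases, so $X^f$ is the same.
\end{proof}

Let $V\cong\Fq^L$ be the space of possible values of a file. For $U\subseteq[l]$, let $V_U$ consist of those whose encoding vanishes on all the servers in $U$. For $\emptyset\ne B\subseteq[l]$, put
\[
V^B=\sum_{b\in B}V_{B\setminus\{b\}},\qquad N_B=(X^1+V^B,\dots,X^m+V^B).
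\]
Only the $b$th summand can be nonzero on server $b$, so the summands are independent modulo $V_B$. Hence
\begin{equation}\label{eq:dim}
\dim V^B=\sum_{b\in B}\dim V_{B\setminus\{b\}}-(|B|-1)\dim V_B .
\end{equation}

\begin{lemma}\label{lem:blind}
Let $\emptyset\ne B\subseteq S\subseteq[l]$ with $|S\setminus B|\le t-1$, and let $E$ be a function of the files. Then
\[
I(X^f;E,R_S\mid N_B,f,Q)\le l\,(nw+H(E))/m .
\]
\end{lemma}
\begin{proof}
Write $V=U_0\oplus\bigoplus_{b\in B}U_b$, where $U_b\subseteq V_{B\setminus\{b\}}$ and $\bigoplus_{b\in B}U_b=V^B$. The components $X^i_b$ of the files are independent, and $N_B$ is equivalent to $(X_0^i)_{i\in[m]}$. Let $\bar X_b$ consist of all $X^i_{b'}$ with $i\in[m]$ and $b'\ne b$, including $b'=0$. It determines the contents of the servers in $B\setminus\{b\}$.

Put $T_b=(S\setminus B)\cup\{b\}$. For a fixed value $\mathbf q$ of $Q_{T_b}$, let $\psi_b(i,\mathbf q)=I(X^i_b;E,R_{T_b}\mid\bar X_b)$. For fixed $f$ and $Q$, the chain rule and the independence of $X_b^f$ and $\bar X_b$ give
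\[
I(X^f;E,R_S\mid N_B)\le\sum_{b\in B}I(X^f_b;E,R_S\mid\bar X_b)=\sum_{b\in B}\psi_b(f,Q_{T_b}).
\]
The variables $X_b^1,\dots,X_b^m$ are independent given $\bar X_b$, so $\sum_i\psi_b(i,\mathbf q)\le H(E)+nw$ for every $\mathbf q$. As $|T_b|\le t$, privacy makes $Q_{T_b}$ independent of $f$. The mean of $\psi_b(f,Q_{T_b})$ is therefore at most $(H(E)+nw)/m$.
\end{proof}

\subsection{Uplink errors}
The network can fill part of a query with rows taken from queries that it has generated itself. The server cannot tell which part is the true one, as in the symmetrization of an arbitrarily varying channel \cite{hughes}. We show that the server is then forced to divide its response among the parts.

\begin{theorem}\label{th:up}
Let the storage code be linear and MDS, let $\rho\mid k$, and assume that
\begin{equation}\label{eq:room}
l\ge k/\rho+t-1+\lceil\sigma/\rho\rceil+\lceil(2\epsilon+\tau)/\rho\rceil .
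\end{equation}
Then every private zero-error scheme on a $(\sigma,\epsilon,\tau)$-network satisfies
\[
\RPIR\le\frac{n-k-(t-1)\rho-\lambda(\sigma)-2\epsilon-\tau}{n}+O(m^{-1/2}).
\]
Under these assumptions, \eqref{eq:main}, if positive, is the asymptotic capacity of split Gabidulin storage.
\end{theorem}

Since $\lambda(\sigma)\ge\rho\lfloor\sigma/\rho\rfloor$, condition \eqref{eq:room} holds whenever \eqref{eq:main} is at least $1/l$. For instance, the rates $16/40$ and $12/40$ of Example~\ref{ex:vote} are asymptotically optimal.

\begin{proof}
\emph{Attacks.} Let $\mathbf a=(a_1,\dots,a_h)$ be positive integers with sum $\rho$, and divide $[\rho]$ into consecutive intervals of these lengths. The $\mathbf a$-\emph{splice} of $h$ query matrices takes the rows in the $i$th interval from the $i$th matrix. The attack $(\mathbf a,i)$ on server $j$ delivers the splice in which the $i$th matrix is $Q_j$ and the others are \emph{decoys}, that is, independent samples from the distribution of $Q_j$. It has \emph{weight} $a_i$ and uses at most $\rho-a_i$ faults. The attack of weight $\rho$ changes nothing. We add one attack of weight $0$, which delivers the zero matrix.

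A \emph{trial} is a sample of $(f,Q)$ together with independent decoys for every server and every attack. Let $R_{j,\mathsf p}$ be the response of server $j$ under the attack $\mathsf p$. The \emph{outcome} $W$ of the trial consists of $X^f$ and all the $R_{j,\mathsf p}$, and has $O(w)$ symbols. Let $W^{-j}$ be the outcome without the responses of server $j$. Take a sequence of independent trials, all on the same files, with outcomes $W_1,W_2,\dots$. Every entropy in this proof is conditioned on all the trials involved.

\emph{Decoupling.} We use the conditioning argument known from correlation rounding \cite{rt}. Let $E_0$ be the list of the responses of all servers to the zero matrix, and put $H_d=H(W_{d+1}\mid E_0,W_1,\dots,W_d)$. The trials are exchangeable, so $H_d$ is nonincreasing, and $H_0=O(w)$. Hence some $d<\rho\lceil\sqrt m\rceil$ satisfies
\[
\gamma:=H_d-H_{d+\rho}=O(w/\sqrt m).
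\]
Fix this $d$, and put $E=(E_0,W_1,\dots,W_d)$, which has $O(w\sqrt m)$ symbols. Let $W'=(W'_1,\dots,W'_h)$ be the outcomes of $h\le\rho$ further trials. By the chain rule, $\sum_iH(W'_i\mid E)\le H(W'\mid E)+\rho\gamma$. For any response $\tilde R$, we also have $\sum_iH(W'_i\mid E,\tilde R)\ge H(W'\mid E,\tilde R)$. Subtracting gives
\begin{equation}\label{eq:dec}
\sum_{i=1}^hI(\tilde R;W'_i\mid E)\le I(\tilde R;W'\mid E)+\rho\gamma\le\rho(w+\gamma).
\end{equation}

\emph{A packing inequality.} For a trial other than the first $d$, define
\[
\varphi_j(\mathsf p)=I(R_{j,\mathsf p};W^{-j}\mid E).
\]
This is zero for the attack of weight $0$. Given $\mathbf a$, let $\tilde R$ be the response of server $j$ to the $\mathbf a$-splice of its \emph{true} queries in $h$ further trials. Seen from trial $i$, the other $h-1$ queries are independent decoys. Moreover, $(W_i')^{-j}$ does not involve that trial's own decoys for server $j$. Therefore $I(\tilde R;(W'_i)^{-j}\mid E)=\varphi_j(\mathbf a,i)$, and \eqref{eq:dec} gives $\sum_i\varphi_j(\mathbf a,i)\le\rho(w+\gamma)$.

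Let $\varphi(a)$ be the average over $j$ of the least value of $\varphi_j$ on attacks of weight $a$. Then $\varphi\ge0$, $\varphi(0)=0$, and
\begin{equation}\label{eq:pack}
\sum_i\varphi(a_i)\le\rho(w+\gamma)\qquad\text{for all nonnegative integers with }\sum_ia_i\le\rho .
\end{equation}

\emph{Choice of the weights.} Put $b=\lceil\sigma/\rho\rceil$ and $a=b\rho-\sigma$, so that $0\le a<\rho$. We claim that there are weights $a_1,\dots,a_b\ge0$ with sum $a$ such that
\begin{equation}\label{eq:choice}
\sum_{i=1}^b\varphi(a_i)\le(b\rho-\lambda(\sigma))(w+\gamma).
\end{equation}
If $a=0$, take all weights zero. If $0<\sigma<\rho$, apply \eqref{eq:pack} to $\lfloor\rho/a\rfloor$ copies of $a$.

In the remaining case, $b\ge2$ and $b\rho-\lambda(\sigma)=a$. Put $\zeta(x)=\varphi(x)-x(w+\gamma)$. Let $x$ minimize $\zeta$ on $\{0,\dots,a\}$, and let $y=a-x$. Suppose that $\zeta(x)+\zeta(y)>0$. As $\zeta(x)\le\zeta(0)=0$, we have $\zeta(y)>0$, and so $y\ge1$. Write $\rho=hy+y'$ with $h\ge1$ and $0\le y'<y$. Then
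\[
h\zeta(y)+\zeta(y')\ge\zeta(y)+\zeta(x)>0,
\]
which contradicts \eqref{eq:pack}. So the weights $x,y,0,\dots,0$ satisfy \eqref{eq:choice}.

\emph{Counting.} Averaging over the choice of servers, we find distinct $j_1,\dots,j_b$ and attacks $\mathsf p_i$ of weights $a_i$ with $\sum_i\varphi_{j_i}(\mathsf p_i)\le\sum_i\varphi(a_i)$. Carry out these attacks in a further trial. They use at most $b\rho-a=\sigma$ faults. By \eqref{eq:room}, we can pick a set $S$ of $z=k/\rho+t-1$ other servers, and discard $2\epsilon+\tau$ packets of the $l-b-z$ servers that remain. By Lemma~\ref{lem:sing}, the packets that are kept determine $X^f$.

Expand $L=H(X^f)$ by the chain rule. Reveal first $(E,R_S)$, then the kept packets of the $l-b-z$ servers, and then the attacked responses one by one.
\begin{itemize}
\item For $B\subseteq S$ of size $k/\rho$, the MDS property and \eqref{eq:dim} give $V^B=V$, so $N_B$ is constant. Lemma~\ref{lem:blind}, applied for each value of the first $d$ trials, gives $I(X^f;E,R_S)=O(w/\sqrt m)$.
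\item The kept packets contribute at most $((l-b-z)\rho-2\epsilon-\tau)w$.
\item The response $R_{j_i,\mathsf p_i}$ contributes at most $\varphi_{j_i}(\mathsf p_i)$, because $X^f$ and everything revealed after $E$ and before this response are part of $W^{-j_i}$.
\end{itemize}
Adding these terms and using \eqref{eq:choice}, we get $L\le(n-z\rho-\lambda(\sigma)-2\epsilon-\tau)w+O(w/\sqrt m)$. This is the stated bound, and Theorem~\ref{th:vote} attains it.
\end{proof}

\subsection{Downlink errors and arbitrary $k$}
In the pooled model, all errors and erasures may occur on the downlink. This case alone gives a matching bound.

\begin{theorem}\label{th:down}
Let $t\ge2$, and let the storage code be any linear $[n,k]$ code. Every private zero-error scheme on a $(0,\epsilon,\tau)$-network satisfies $\RPIR\le C(2\epsilon+\tau)+O(1/m)$. Hence, for $t\ge2$, $C(2\epsilon_0+\tau_0)$, if positive, is the asymptotic capacity of split Gabidulin storage in the pooled model, and no linear $[n,k]$ storage code does better.
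\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sing}, $\Delta=2\epsilon+\tau<n$. Write $n-\Delta=u\rho+v$ with $0\le v<\rho$, and put $p=u-t+1=c+\kappa$ and $\delta=lnw/m$. Let $\pi$ be an independent uniform permutation of $[l]$. Every entropy in this proof is conditioned on $(\pi,f,Q)$. Write $N_i=N_{\pi([i])}$, and let $S_j$ be the list of the $R_{\pi(h)}$ with $h\le\min\{j,l\}$.

\emph{Storage.} The space $V^B$ shrinks as $B$ grows, so $N_{i+1}$ determines $N_i$. The numbers $e_i=H(X^f\mid N_i)=\mathbb E\dim V^{\pi([i])}$ thus satisfy $L=e_1\ge\dots\ge e_l\ge e_{l+1}:=0$. Put $d_i=\mathbb E\dim V_{\pi([i])}$. Then \eqref{eq:dim} reads $e_i=id_{i-1}-(i-1)d_i$. Since $d_l=0$ and each server holds $L\rho/k$ symbols of a file, telescoping gives
\begin{equation}\label{eq:store}
\sum_{i=1}^l\frac{e_i-e_{i+1}}i=L-\sum_{i=2}^l\frac{e_i}{i(i-1)}=L-d_1\le\frac{\rho L}k .
\end{equation}

\emph{Responses.} Let $\tilde R$ be the first $v$ packets of $R_{\pi(u+1)}$, which is empty if $v=0$. By Lemma~\ref{lem:sing}, $(S_u,\tilde R)$ determines $X^f$. By Lemma~\ref{lem:blind},
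\begin{equation}\label{eq:bl}
I(X^f;S_{i+t-1}\mid N_i)\le\delta\qquad(i\in[l]).
\end{equation}
So $e_i\le\delta$ for $i>p$. If $p\le0$, this gives $L\le\delta$ and we are done.

Assume that $p\ge1$. For $i\in[p]$, put $g_i=H(R_{\pi(i+t-1)}\mid S_{i+t-2},N_i)$, and let $g_{p+1}=0$. As $t\ge2$, the pair $(S_{i+t-2},N_i)$ involves only the first $i+t-2$ values of $\pi$. By symmetry, $H(R_{\pi(j)}\mid S_{i+t-2},N_i)=g_i$ for every $j\ge i+t-1$. It follows that $\rho w\ge g_1\ge\dots\ge g_p$, and that $H(\tilde R\mid S_u,N_i)\le\min\{g_i,vw\}$. For $i<h\le p$, using \eqref{eq:bl} at $h$,
\[
I(X^f;R_{\pi(h+t-1)}\mid S_{h+t-2},N_i)\le g_i-H(R_{\pi(h+t-1)}\mid S_{h+t-2},N_h,X^f)\le g_i-g_h+\delta .
\]
The chain rule and \eqref{eq:bl} now give $e_i\le\bar e_i+l\delta$ for all $i$, where
\[
\bar e_i=\sum_{h=i+1}^p(g_i-g_h)+\min\{g_i,vw\}\quad(i\le p),\qquad\bar e_i=0\quad(i>p).
\]
For $i\in[p]$, put $a_i=\min\{g_i,vw\}-\min\{g_{i+1},vw\}$ and $b_i=g_i-g_{i+1}-a_i$. These numbers are nonnegative, and
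\begin{equation}\label{eq:ab}
\bar e_i-\bar e_{i+1}=(p+1-i)a_i+(p-i)b_i,\qquad\sum_ia_i\le vw,\qquad\sum_ib_i\le(\rho-v)w .
\end{equation}

\emph{Optimization.} If $\kappa=0$, then $L\le\bar e_1+l\delta\le(M-\rho)w+l\delta$, as required. Let $\kappa\ge1$. For $\nu>0$, the numbers $\omega_i=\max\{\nu-1/i,0\}$ are nondecreasing and at most $\nu$. By \eqref{eq:store} and summation by parts,
\begin{equation}\label{eq:dual}
(\nu-\rho/k)L\le\sum_{i=1}^l(e_i-e_{i+1})\omega_i\le\sum_{i=1}^p(\bar e_i-\bar e_{i+1})\omega_i+\nu l\delta .
\end{equation}
If $c\le0$, take $\nu=1/\kappa>\rho/k$. The last sum vanishes, and $L=O(\delta)$.

Let $c\ge1$, and put $K=\kappa(\kappa+1)$ and $\Phi_P=\max_{i\in[p]}(P-i)\omega_i$. By \eqref{eq:ab}, the last sum in \eqref{eq:dual} is at most $(v\Phi_{p+1}+(\rho-v)\Phi_p)w$. When $i$ increases by one, $(P-i)(\nu-1/i)$ changes by $P/(i(i+1))-\nu$, which decreases with $i$. For $P\in\{p,p+1\}$, the maximum is therefore attained at $i=\kappa+1$ if $\nu=p/K$, and at $i=\kappa$ if $\nu=(p+1)/K$. Here we use $(p+1)\kappa\le p(\kappa+2)$ and $p(\kappa+1)\ge(p+1)(\kappa-1)$, which hold as $p>\kappa$. Since $\rho/k=(1-\eta)/\kappa+\eta/(\kappa+1)$, we obtain the following values.
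\[
\begin{array}{c|ccc}
K\nu&K(\nu-\rho/k)&K\Phi_{p+1}&K\Phi_p\\\hline
p&c-1+\eta&c^2&c(c-1)\\
p+1&c+\eta&c(c+1)&c^2
\end{array}
\]
With $M=c\rho+v$, the two rows turn \eqref{eq:dual} into
\[
(c-1+\eta)L\le c(M-\rho)w+O(\delta)\qquad\text{and}\qquad(c+\eta)L\le cMw+O(\delta).
\]
Hence $\RPIR\le C(\Delta)+O(1/m)$. Theorem~\ref{th:echo} attains the bound.
\end{proof}

\section{Conclusion}
We have constructed PIR schemes over linear networks for split Gabidulin storage. For $\rho,k\ge2$, they exceed every positive rate given by \eqref{eq:old}. Among one-round zero-error schemes with many files, they are optimal in the pooled error model for $t\ge2$. With separate budgets for the two links, they are optimal over MDS storage when $\rho\mid k$ and \eqref{eq:room} holds, and the cost of $\sigma$ uplink faults is then exactly $\lambda(\sigma)$. The capacity with separate budgets is left open when $\rho\nmid k$, and at the rates below $1/l$ for which \eqref{eq:room} fails. Our constructions also do not cover Gabidulin codes with arbitrary evaluation points.

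\end{document}
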